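# Feasible Pivot Paths in a Bilevel Linear Programming Problem with Bottleneck Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

Paths in the feasible region of the optimistic bilevel problem with bottleneck objectives are studied. The underlying region is a polytope with $m$ equations in nonnegative variables, on which the inner objective takes $r$ values. It is shown that any two feasible extreme points are joined by fewer than $(2r-1)(\Delta(m)+1)$ wholly feasible edges, where $\Delta(m)\le m^{\log_2 m}$ is the largest diameter of a polyhedron with $m$ equations. With a linear inner objective, exponentially many edges may be needed. Problems with $m+6$ equations are constructed which need $(2r-2)\Delta(m)$ edges. Hence no bound linear in the number of variables holds, and a polynomial bound holds if and only if the polynomial Hirsch conjecture for polyhedra is true. For a nondegenerate polytope, the problem is solved in time polynomial in the input size and the number of feasible extreme points. Without nondegeneracy this is impossible unless P = NP.

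## 1. INTRODUCTION

In a bilevel programming problem a leader fixes some of the variables, and a follower chooses the others to suit his own objective. Only points at which the follower acts optimally are feasible. The feasible region is therefore non-convex even when all the constraints are linear, and a simplex pivot from a feasible extreme point may destroy feasibility. It is natural to ask whether one can pivot between any two feasible extreme points without losing feasibility, and how many pivots this takes.

The geometry of the bilevel linear programming problem (BLPP) has been studied by Bialas and Karwan [2] and Benson [1]. Its feasible region is a connected union of faces of the underlying polytope. Calvete and Galé [4] extended this to continuous quasiconcave objectives when the follower's reply is unique. The role of uniqueness was examined further by Calvete et al. [5].

The bottleneck function arose in Hammer's work [10] on time minimizing transportation. Mathur and Puri [14] introduced the bilevel problem with bottleneck objectives at both levels and proved that it has an optimal extreme point. Here the inner objective is discontinuous and the reply is not unique, and the feasible region need be neither closed nor a union of faces. They remarked that any two feasible points are joined by a piecewise linear feasible path [14, Section 2, Remark (e)]. They did not say how many pieces it needs, or whether it can follow edges. The complexity of related assignment problems was settled by Gassner and Klinz [9] and Fischer et al. [7], but distances in the feasible region do not appear to have been studied.

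For a single level problem, the number of pivots needed is the subject of the Hirsch conjecture. Its original form was disproved by Klee and Walkup [12] for unbounded polyhedra and by Santos [17] for polytopes. Whether a polynomial bound holds remains open. Kalai and Kleitman [11] proved a quasi-polynomial bound, which has been refined by Todd [20], Sukegawa [18] and Liu et al. [13].

These bounds do not carry over to the feasible region of (BLPP). With one leader's variable and unique replies, that region is the solution path of a parametric linear program. Murty [15] showed that such a path can be exponentially long. Black and Xue [3] have recently shown that even the shortest such path on a given polytope can exceed the Kalai–Kleitman bound.

It is proved in this paper that a bottleneck follower behaves quite differently. Let $D(m,r)$ be the largest number of pivots needed to pass between two feasible extreme points through feasible extreme points, over all problems with $m$ equations whose inner objective takes at most $r$ values. Let $\Delta(m)$ be the largest diameter of a polyhedron with $m$ equations in nonnegative variables. The main result is that, for $m\ge7$,

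$$(2r-2)\,\Delta(m-6)\;\le\;D(m,r)\;<\;(2r-1)\,(\Delta(m)+1).$$

Both bounds remain true if every point of every edge used is required to be feasible. Thus, up to a shift of six in $m$, the second level multiplies the worst diameter by about $2r$. In particular, the number of pivots needed is quasi-polynomial in the number of variables. On transportation polytopes it is shown to be polynomial.

The next section describes the problem. Section 3 proves the upper bounds and compares them with the linear case. Section 4 proves the lower bound, and Section 5 gives an algorithm which searches the feasible extreme points.

## 2. DETAILS OF THE PROBLEM

The problem of [14] is

$$\underset{X}{\text{Min}}\ F(X,Y)=G(X,Y)+H(X,Y),\tag{P1}$$

where $Y$ solves

$$\underset{Y}{\text{Min}}\ T(X,Y)\quad\text{for the given }X,\tag{P2}$$

subject to

$$(X,Y)\in S=\{(X,Y): AX+BY=b,\ X,Y\ge 0\}.$$

There are $m$ equations and $n$ variables. The components of $X$ are called policy variables. Each variable has a positive *time*, and $T(X,Y)$ is the largest time of a variable which is positive at $(X,Y)$. The functions $G$ and $H$ are defined in the same way from two other sets of positive weights.

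The feasible region $S_1$ consists of all $Z=(X,Y)\in S$ for which $Y$ solves (P2). As in [14], $F$ is minimized over the whole of $S_1$, which is the optimistic convention. The word *feasible* will always refer to $S_1$.

### Some Remarks and Observations

(a) Let $\tau_1<\dots<\tau_r$ be the values of $T$ on $S$, so that $r\le n$. A point with $T=\tau_k$ is said to have *level* $k$. The set

$$\Phi_k=\{Z\in S: T(Z)\le\tau_k\}$$

is obtained by setting to zero the variables whose times exceed $\tau_k$. It is therefore a face of $S$, again described by $m$ equations. Let $\Gamma_k$ be its projection on the $X$-space, and let $\Gamma_0=\emptyset$. Then

$$\text{a point }(X,Y)\text{ of level }k\text{ is feasible if and only if }X\notin\Gamma_{k-1}.\tag{1}$$

In particular $\Phi_1\subseteq S_1$, and the feasibility of a point is decided by one linear program.

(b) A *feasible path* is a sequence of feasible extreme points of $S$ in which consecutive members are adjacent. Its length is the number of its edges. It is *strongly feasible* if these edges lie wholly in $S_1$. The upper bounds below are proved for strongly feasible paths and the lower bounds for all feasible paths, so each holds for both notions. The same terms are used for (BLPP), in which the objectives are linear.

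(c) The support of a point is the set of its positive variables. In a polyhedron $\{z\ge0: Mz=q\}$, the dimension of the smallest face containing $z$ is the nullity of the columns of $M$ in the support of $z$.

(d) $\Delta(m)$ denotes the largest edge distance between two extreme points of a polyhedron $\{z\ge0:Mz=q\}$, bounded or not, where $M$ has $m$ rows and any number of columns. Todd [20] proved that a pointed polyhedron of dimension $d\ge1$ with $f$ facets has diameter at most $(f-d)^{\log_2 d}$. The smallest face containing two given extreme points involves at most $2m$ variables, and has $d\le m$ and $f-d\le m$. Together with the example of the cube, this gives

$$m\le\Delta(m)\le m^{\log_2 m}.$$

It also shows that $\Delta(m)$ is attained with at most $2m$ variables.

The *polynomial Hirsch conjecture* asserts that the diameter of a pointed polyhedron is bounded by a polynomial in $d$ and $f$. Such a polyhedron is described by $f-d$ equations in its slack variables. So the conjecture holds exactly when $\Delta(m)$ is polynomially bounded.

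### Assumptions

The region $S$ is assumed to be bounded and to have more than one point, so that $b\ne0$. The rank conditions and the other assumptions of [14] are not imposed. Its assumption on $T$, that the follower's variables have larger times than the policy variables, holds in every bottleneck problem constructed below.

## 3. SOME RESULTS

The first result is the classical projective transformation which sends a hyperplane to infinity (compare [12, 19]). It is recorded in a form which keeps count of the equations.

**Theorem 1.** *Let $\Pi=\{z\ge0:Mz=q\}$, $q\neq0$, be a polytope with $m$ equations, and let $c$ be an affine function which is positive somewhere on $\Pi$. Then*

$$\Pi'=\{z/c(z): z\in\Pi,\ c(z)>0\}$$

*is a polyhedron with $m$ equations in nonnegative variables. The map $z\mapsto z/c(z)$ preserves supports, and it preserves extreme points and adjacency in both directions. Hence any two extreme points of $\Pi$ with $c>0$ are joined by a path of at most $\Delta(m)$ edges on which $c>0$.*

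*Proof.* By row operations, write $Mz=q$ as $Nz=0$, $hz=1$, where $N$ has $m-1$ rows. Let $K=\{z\ge0:Nz=0\}$ and $z^0\in\Pi$. If a nonzero $z\in K$ had $hz\le0$, then $z-(hz)z^0$ would be a nonzero recession direction of $\Pi$. So $K$ is the cone generated by $\Pi$.

Multiplying the constant term of $c$ by $hz$ makes $c$ linear without changing it on $\Pi$. Then $\Pi'=\{z\in K: c(z)=1\}$, which has $m$ equations.

In both $\Pi$ and $\Pi'$, the extreme points are the points lying on extreme rays of $K$. Two of them are adjacent exactly when they span a two-dimensional face of $K$. A shortest path in $\Pi'$ therefore gives a path in $\Pi$ with $c>0$ at its extreme points, and hence along its edges. ∎

The next result is the one that depends on the bottleneck structure. Each feasible point above the first level lies in an open half-space of feasible points of its face $\Phi_k$, and the boundary of that half-space contains a feasible extreme point of lower level.

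**Theorem 2.** *Let $Z$ be a feasible point of level $k\ge2$. There exist an affine function $c$ of $X$ alone and a feasible extreme point $V$ of level less than $k$ such that $c(Z)>0$, $c(V)=0$, and every point of $\Phi_k$ with $c>0$ is feasible.*

*Proof.* By (1), the policy vector of $Z$ lies outside the non-empty polytope $\Gamma_{k-1}$. So there is an affine function $c$ of $X$ with $c(Z)>0$ whose maximum over $\Gamma_{k-1}$ is $0$. A point of $\Phi_k$ with $c>0$ has its policy vector outside $\Gamma_{k-1}$. It therefore has level $k$ and is feasible.

Let $\Psi$ be the non-empty face of $\Phi_{k-1}$ on which $c=0$. Let $l$ be the least index for which the face $\Psi\cap\Phi_l$ is non-empty, and let $V$ be an extreme point of that face. Then $V$ has level $l<k$.

If $V$ were infeasible, some $V'\in\Phi_{l-1}$ would have the same policy vector as $V$. Since $c$ depends on $X$ alone, $c(V')=0$. Thus $V'\in\Psi\cap\Phi_{l-1}$, contrary to the choice of $l$. ∎

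**Theorem 3.** (i) *Any two feasible points are joined within $S_1$ by a piecewise linear path of at most $2r-1$ segments.*

(ii) *Any two feasible extreme points, of levels $k$ and $l$, are joined by a strongly feasible path of length at most*

$$(k+l-1)(\Delta(m)+1)-1,$$

*on which $T$ never exceeds the larger of its values at the two ends. In particular, the length is less than $(2r-1)(\Delta(m)+1)$, and less than $2n(m^{\log_2m}+1)$.*

*Proof.* (i) Let $Z$, $c$ and $V$ be as in Theorem 2. Every point of the segment $[Z,V]$ other than $V$ lies in $\Phi_k$ and has $c>0$. So the segment lies in $S_1$. By repetition, any feasible point is joined to $\Phi_1$ by at most $r-1$ feasible segments. Since $\Phi_1$ is convex and lies in $S_1$, one more segment completes the path.

(ii) Let $Z$ be a feasible extreme point of level $k\geq2$, and take $c$ and $V$ from Theorem 2. The extreme point $V$ does not maximize $c$ over $\Phi_k$. Hence it has a neighbour $U$ in $\Phi_k$ with $c(U)>0$. As in (i), the edge $[U,V]$ lies in $S_1$.

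By Theorem 1 applied to $\Phi_k$, the points $Z$ and $U$ are joined by at most $\Delta(m)$ edges of $\Phi_k$ on which $c>0$. These are edges of $S$, and they lie in $S_1$ by Theorem 2.

Thus at most $\Delta(m)+1$ feasible edges of $\Phi_k$ lead from $Z$ to a feasible extreme point of lower level. The two given points are therefore joined to $\Phi_1$ by at most $(k+l-2)(\Delta(m)+1)$ edges in all. At most $\Delta(m)$ edges of $\Phi_1$ complete the path, which stays in $\Phi_{\max(k,l)}$. ∎

A polynomial bound follows whenever the simplex method has short runs on the faces of $S$.

**Theorem 4.** *Suppose that, on every face of $S$ and for every linear function, each extreme point is joined to a maximizer by at most $\Lambda$ edges along which the function does not decrease. Then $\Delta(m)$ may be replaced by $2\Lambda$ in Theorem 3(ii).*

*In particular, let $S$ be a transportation polytope with $n$ routes and a total of $m$ sources and destinations. However the routes are divided between leader and follower, any two feasible extreme points are joined by a strongly feasible path of length $O(rmn^2\log m)$.*

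*Proof.* Let $c$ be affine on a face $\Phi$. Perturb it to a function $c'$ which has a unique maximizer on $\Phi$ and preserves all strict inequalities between values of $c$ at extreme points. Along an edge on which $c'$ does not decrease, $c$ does not decrease either. So two extreme points with $c>0$ are joined, through the maximizer of $c'$, by at most $2\Lambda$ edges on which $c>0$. This replaces Theorem 1 in the preceding proof. On $\Phi_1$ it is applied with $c=1$.

Each face of a transportation polytope is the feasible set of a minimum cost flow problem with $m$ nodes and at most $n$ arcs. Orlin's primal network simplex algorithm [16] solves such a problem from any starting extreme point in $O(mn^2\log m)$ pivots. Hence $\Lambda=O(mn^2\log m)$. ∎

For comparison, it is now shown that no bound like that of Theorem 3 holds for (BLPP). For strongly feasible paths this is essentially Murty's result [15]. The proof below uses two shifted copies of the sawtooth construction, familiar from [21], so that short cuts along infeasible edges are excluded as well.

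**Theorem 5.** *For each $p\ge1$ there is a bilevel linear programming problem with one policy variable, $4p$ equations and $6p+1$ variables, having two feasible extreme points between which every feasible path has length at least $\frac23\,2^p$.*

*Proof.* Write $y_0=x$ and $u_0=x+\frac13$, where $x\ge0$. The follower maximizes $\sum_{j=1}^p4^{-j}(y_j+u_j)$ subject to

$$y_j\ge0,\qquad y_j\le2y_{j-1},\qquad y_j\le2-2y_{j-1}\qquad(j=1,\dots,p),\tag{2}$$

and the same inequalities for $u$. With slack variables the problem has the stated size. The variable $x$ ranges over $[0,\frac23]$, and all $y_j,u_j$ lie in $[0,1]$.

Let $\theta(t)=\min(2t,2-2t)$. Let $\psi_p(t)$ be the maximum of $\sum_{j=1}^p4^{-j}y_j$ under (2) when $y_0=t\in[0,1]$. Then $\psi_0=0$ and

$$\psi_p(t)=\tfrac14\max\{y+\psi_{p-1}(y):0\le y\le\theta(t)\}.$$

If $\psi_{p-1}$ has Lipschitz constant $\kappa<1$, then the maximum is attained only at $y=\theta(t)$, and $\psi_p$ has Lipschitz constant $(1+\kappa)/2<1$. By induction, the follower's unique reply is $y_j=\theta(y_{j-1})$, $u_j=\theta(u_{j-1})$. The feasible points with $x=0$ and $x=\frac23$ are extreme, being unique optima of a linear function on faces of $S$.

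Let $Z$ and $Z'$ be adjacent feasible extreme points, with policy values $x$ and $x'$. Since replies are unique, $x\ne x'$. At least one of $x$ and $x+\frac13$ is not a multiple of $2^{-p}$. Suppose this is $x$; otherwise argue with $u$ in place of $y$. Then $0<y_j<1$ at $Z$ for all $j$, so exactly $p$ of the inequalities (2) are tight at $Z$, namely one upper bound for each $j$.

The midpoint of $[Z,Z']$ is an extreme point of the follower's region for its policy value. So at least $p$ of the inequalities (2) are tight there, and hence on the whole edge. They must be those which are tight at $Z$. Along the edge, $y_p$ is therefore an affine function of $x$ with slope $\pm2^p$. As $0\le y_p\le1$, it follows that $|x-x'|\le2^{-p}$. Hence at least $\frac23 2^p$ steps are needed to pass from $x=0$ to $x=\frac23$. ∎

## 4. THE LOWER BOUND

In this section a problem is built in which a feasible path must cross a prescribed polyhedron $2r-2$ times. The polyhedron may be unbounded although $S$ is bounded. The same variables serve for every crossing, so each level costs only ten new variables and no new equation. The splitting of one variable into a sum of copies, used below, is the wedge operation of Klee and Walkup [12].

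### Notations

Fix $m\ge1$ and $r\ge2$. Let $Q=\{z\ge0:Mz=q\}$ have $m$ equations, at most $2m$ variables, and two extreme points $v^0,v^1$ at distance $\Delta(m)$. For any integer $s$, let $v^s$ stand for $v^0$ or $v^1$ according as $s$ is even or odd.

Choose $L$ so large that $f_0(z)=L-\sum_i z_i$ is at least $4$ at every extreme point of $Q$. Let $\hat Q$ be the polytope $\{z\in Q:f_0(z)\ge0\}$. Its extreme points with $f_0>0$ are those of $Q$, with the same adjacencies.

Let $\lambda^s(z)$ be the sum of the coordinates of $z$ outside the support of $v^s$. On $Q$ it vanishes only at $v^s$. Choose $C>0$ so that $C\lambda^s(z)\ge L$ for $s=0,1$ and every extreme point $z\ne v^s$ of $\hat Q$. For $j=1,\dots,4$ put

$$f_j(z)=1+C\lambda^j(z),\qquad a^s_j=\frac{f_0(v^s)}{4f_j(v^s)}.$$

Finally, let $\varepsilon=\min_{s,j}a^s_j/L$ and $\omega=\varepsilon^{-r-1}$. Then

$$\varepsilon L\le a^s_j\le L/4,\qquad 0<\varepsilon\le\tfrac14.\tag{3}$$

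If $j\equiv s\pmod 2$, then $f_j(v^s)=1$ and $a^s_j\ge1$. Hence

$$a^s_jf_j(z)\ge L\quad\text{if }j\equiv s\ (\mathrm{mod}\ 2)\text{ and }z\ne v^s\text{ is an extreme point of }\hat Q.\tag{4}$$

Since $f_0\le L$ on $\hat Q$, checking at the extreme points gives

$$\sum_{j=1}^4a^s_jf_j(z)\ge f_0(z)\quad\text{on }\hat Q,\text{ with equality at }v^s.\tag{5}$$

### The Construction

Introduce variables $y^s_j$ for $j=0,\dots,4$ and $s=\pm1,\dots,\pm r$. Let $\Pi$ be the polytope given by the $m+5$ equations

$$Mz=q,\qquad\sum_s y^s_j=f_j(z)\quad(j=0,\dots,4),\qquad z,y\ge0.$$

Give $y^s_j$ a *weight* $e^s_j$ and a *position* $\xi^s_j$ as follows:

$$e^s_0=\varepsilon^{|s|},\qquad \xi^s_0=\operatorname{sgn}(s)\,(\omega+|s|+1),$$

$$e^s_j=\varepsilon^{|s|}a^s_j,\qquad \xi^s_j=\operatorname{sgn}(s)\,(\omega+|s|-1)\qquad(j=1,\dots,4).$$

The total weight $e(y)=\sum e^s_jy^s_j$ is positive on $\Pi$. Define the mean position

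$$\bar\xi=\frac{1}{e(y)}\sum_{s,j} e^s_j\,\xi^s_j\,y^s_j .$$

Apply Theorem 1 with $c=e$. On the resulting polytope $\Pi'$ the total weight is $1$, so $\bar\xi$ is a linear function there. Give all the variables of $\Pi'$ to the follower, and obtain $S$ by adjoining one policy variable with the equation

$$x=\bar\xi+\omega+r+1.$$

This variable is automatically nonnegative. Give time $\frac12$ to $x$, time $1$ to each $z_i$, and time $|s|$ to $y^s_j$. The leader's objective is arbitrary.

The problem has $m+6$ equations, at most $2m+10r+1$ variables, and $r$ levels. The points of $S$ will be named by the corresponding points $(z,y)$ of $\Pi$. This correspondence preserves extreme points and adjacency, and the level of a point is the largest $|s|$ for which some $y^s_j>0$. Replacing $s$ by $-s$ is a symmetry which reverses the sign of $\bar\xi$.

The dimension of the smallest face of $\Pi$ containing $(z,y)$ is that of the smallest face of $\hat Q$ containing $z$, plus

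$$\sum_{j:\,f_j(z)>0}\big(|\{s:y^s_j>0\}|-1\big).$$

An extreme point therefore consists of an extreme point $z$ of $\hat Q$ and, for each $j$ with $f_j(z)>0$, a *label* $s_j$ such that $y^{s_j}_j=f_j(z)$. The labels $s_1,\dots,s_4$ are always present.

Along an edge, either $z$ is fixed and one label changes, or $z$ moves along an edge of $\hat Q$ and $s_1,\dots,s_4$ are unchanged. In both cases,

$$\text{an extreme point with five labels shares at least four of them with each neighbour.}\tag{6}$$

For $1\le k\le r$, the difference $\bar\xi-(\omega+k)$ has the sign of

$$E_k=\sum_{s,j}e^s_j\,(\xi^s_j-\omega-k)\,y^s_j .$$

The next two results describe the feasible extreme points by means of $E_k$.

**Theorem 6.** *The range of $\bar\xi$ on $\Phi_k$ is $[-\omega-k,\ \omega+k]$. Hence, for $1\le k<r$, a point of level $k+1$ is feasible if and only if $|\bar\xi|>\omega+k$.*

*Proof.* On $\Phi_k$ only indices with $|s|\le k$ occur. The coefficient of $y^k_0$ in $E_k$ is $\varepsilon^k$, and those of the other $y^s_0$ are non-positive.

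For $j\ge1$ one has $\xi^s_j-\omega-k\le-1$. Also $e^s_j\ge\varepsilon^ka^k_j$: this is an equality when $|s|=k$, and follows from (3) when $|s|<k$. Therefore, by (5),

$$E_k\le\varepsilon^k\Big(f_0(z)-\sum_{j=1}^4a^k_jf_j(z)\Big)\le0 .$$

Equality holds when $z=v^k$ and all five labels equal $k$. Symmetry gives the other end of the range, and (1) gives the second assertion. ∎

**Theorem 7.** *Let an extreme point have level $k+1\geq 2$ and $\bar\xi>\omega+k$. Then*

(i) *$z$ is an extreme point of $Q$, and all five labels belong to $\{k,k+1\}$;*

(ii) *if four of the labels equal $k$, then $z=v^k$.*

*Proof.* Here $E_k>0$. Among the variables with $|s|\le k+1$, only $y^k_0$ and $y^{k+1}_0$ have positive coefficients in $E_k$. These coefficients are $\varepsilon^k$ and $2\varepsilon^{k+1}\le\varepsilon^k$. So $f_0(z)>0$, which makes $z$ an extreme point of $Q$, and $s_0\in\{k,k+1\}$. Moreover, $E_k$ has just one positive term, and this term is at most $\varepsilon^kL$. Consequently

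$$\text{every term of }E_k\text{ is greater than }-\varepsilon^kL.\tag{7}$$

Let $j\ge1$, and recall that $f_j(z)\ge1$. If $s_j<0$, then by (3) the corresponding term is at most $-\omega\varepsilon^r\cdot\varepsilon L=-L$. If $1\le s_j<k$, it is at most $-\varepsilon^{k-1}\cdot\varepsilon L$. Both cases contradict (7), and (i) follows.

Two of the indices $j=1,\dots,4$ have the parity of $k$. If four of the five labels equal $k$, then $s_j=k$ for at least one of these two. The corresponding term is $-\varepsilon^ka^k_jf_j(z)$. By (4) and (7), $z=v^k$. ∎

**Theorem 8.** *For $m\ge1$ and $r\ge2$ there is a problem (P1) with one policy variable, $m+6$ equations, at most $2m+10r+1$ variables and $r$ levels, having two feasible extreme points such that*

(i) *every feasible path between them has length at least $(2r-2)\Delta(m)$;*

(ii) *every piecewise linear path between them in $S_1$ has at least $2r-1$ segments.*

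*Proof.* In the problem constructed above, let $W^+$ and $W^-$ be the extreme points with $z=v^r$ and all labels equal to $r$ and $-r$ respectively. They have $\bar\xi=\pm(\omega+r)$ and are feasible by Theorem 6.

(i) Consider a feasible path from $W^+$ to $W^-$. By Theorems 6 and 7 and symmetry, each of its members of level at least $2$ has five labels, all of one sign. By (6), two such members with opposite signs cannot be adjacent. So the path contains a member of level $1$, and all members before the first such one have positive labels.

Put $U_r=W^+$. For $1\le k<r$, let $U_k$ be the member immediately before the first member of level at most $k$. Then $U_r,U_{r-1},\dots,U_1$ occur in this order.

Fix $k<r$, and let $l>k$ be the level of $U_k$. By Theorem 7(i) its labels lie in $\{l-1,l\}$, while by (6) four of them are at most $k$. Hence $l=k+1$ and four labels equal $k$. By Theorem 7(ii), $U_k$ has $z=v^k$.

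From $U_{k+1}$ to $U_k$ all members have level at least $2$. Their $z$-components are therefore extreme points of $Q$, and consecutive ones are equal or adjacent. These lead from $v^{k+1}$ to $v^k$, so this part of the path has at least $\Delta(m)$ edges.

Thus at least $(r-1)\Delta(m)$ edges precede the first member of level $1$. By symmetry, at least as many follow the last member of level $1$.

(ii) All interior points of a segment in $S$ have the same support, and hence the same level. By Theorem 6, the level of a feasible point changes when $\bar\xi$ crosses any of the $2r-2$ values $\pm(\omega+k)$, $1\le k<r$. So no segment in $S_1$ crosses one of these values at an interior point. A path from $W^+$ to $W^-$ must therefore have a break point at each of them. ∎

**Corollary.** (i) *There are problems (P1) with at most $n$ variables in which two feasible extreme points are joined by no feasible path shorter than $n^2/40-O(n)$.*

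(ii) *The lengths of shortest feasible paths in all problems (P1) are bounded by a polynomial in $n$ if and only if the polynomial Hirsch conjecture holds. The same is true for the problems with one policy variable and $r=2$.*

*Proof.* For (i), take $m=5r$ and $r=\lfloor (n-1)/20\rfloor$ in Theorem 8, and use $\Delta(m)\ge m$.

For (ii), the conjecture gives a polynomial bound by Theorem 3, since dependent equations can be removed to make $m\le n$. Conversely, Theorem 8 with $r=2$ gives a distance of at least $2\Delta(m)$ with at most $2m+21$ variables. ∎

## 5. ALGORITHM TO SEARCH THE FEASIBLE EXTREME POINTS OF (P1)

The algorithm of [14] ranks the extreme points of $S$ by the value of $F$, and discards infeasible ones until a feasible one appears. By Theorem 3, the usual search over adjacent bases (see Dyer [6]) can instead be confined to feasible points.

Dependent equations are assumed to have been removed. A basis is called *admissible* if its basic solution is a feasible extreme point.

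**Step 1.** Minimize $T$ over $S$, and find a basis of an extreme point of $\Phi_1$. Start a list with this basis, marked unscanned.

**Step 2.** If every listed basis has been scanned, go to Step 4. Otherwise choose an unscanned one, mark it scanned, and go to Step 3.

**Step 3.** Form every basis which differs from the chosen one in a single column and has a nonnegative basic solution. Test each by (1). Add to the list, unscanned, those which are admissible and not yet listed. Return to Step 2.

**Step 4.** A listed basic solution with the least value of $F$ is optimal for (P1).

**Theorem 9.** *The algorithm lists all admissible bases and solves (P1). If their number is $\beta$, it solves at most $n+m(n-m)\beta$ linear programs. In particular, for rational data and nondegenerate $S$, its running time is polynomial in the input size and the number of feasible extreme points.*

*Proof.* The bases of an extreme point are the bases containing its support. Any two of them are linked by single exchanges within this family.

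Let $Z$ and $Z'$ be adjacent extreme points, and let $J$ be the union of their supports. By Remark (c), the only linear dependence among the columns in $J$ is $Z-Z'$, up to a factor. Choose a column $i$ in the support of $Z$ only, and a column $j$ in the support of $Z'$ only. Both occur in the dependence. So $J\setminus\{j\}$ extends to a basis of $Z$, and exchanging $i$ for $j$ gives a basis of $Z'$.

By Theorem 3, all admissible bases are therefore reached. Step 1 needs at most $n$ linear programs, and each scan at most $m(n-m)$. If $S$ is nondegenerate, $\beta$ is the number of feasible extreme points.

Step 4 is justified by [14, Theorem 2], which can also be seen directly. Let $Z$ be feasible, and take $c$ from Theorem 2 above, or $c=1$ if $Z$ has level $1$. The smallest face containing $Z$ has an extreme point with $c>0$. This point is feasible and its support lies in that of $Z$, so its value of $F$ is no larger. ∎

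Nondegeneracy cannot be dropped from the last assertion of Theorem 9, whatever algorithm is used. The proof adapts the hardness of polytope containment, which is due to Freund and Orlin [8].

**Theorem 10.** *Unless P = NP, no algorithm solves all problems (P1) with rational data in time polynomial in the input size and the number of feasible extreme points, even when $r=2$.*

*Proof.* Take a formula in conjunctive normal form with $p$ variables, each clause having three literals on distinct variables. Represent the literals by $\pm u_i$. Let $K$ be the set of $u\in[-1,1]^p$ for which the literals of each clause have sum at least $-1$. Then $0\in K$. Let

$$K'=\Big\{u:\sum_i|u_i|\le p-1\Big\}.$$

A satisfying assignment gives a point of $K\setminus K'$. Conversely, let $u\in K\setminus K'$. Then $\sum_i(1-|u_i|)<1$, so no $u_i$ is zero. A clause falsified by the signs of $u$ would have sum less than $-2$. Thus the formula is satisfiable if and only if $K\not\subseteq K'$.

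Translate both sets by $(p,\dots,p)$, so that they lie in the nonnegative orthant. Using slack variables, write $K=\{Rz:Mz=q,\ z\ge0\}$ with $\{z\ge0:Mz=q\}$ bounded. Let $d_1,\dots,d_{2p}$ be the extreme points of $K'$. Define $S$ by

$$Mz=\alpha q,\qquad\alpha+\sum_i\mu_i=1,\qquad X=Rz+\sum_i\mu_id_i,$$

with $Y=(z,\alpha,\mu)$ and all variables nonnegative. Give time $2$ to $\alpha$, time $1$ to the other components of $Y$, and time $\frac12$ to those of $X$. In both $G$ and $H$, give weight $2$ to each $\mu_i$ and weight $1$ to every other variable. Then $F=2$ when $\alpha=1$, and $F=4$ otherwise.

Since $\alpha=0$ forces $z=0$, the face $\Phi_1$ is a simplex with $2p$ extreme points, and $\Gamma_1=K'$. The policy vectors of the points with $\alpha=1$ form $K$. A point with $0<\alpha<1$ is a proper convex combination of points of these two kinds, and so is not extreme.

By (1), the optimal value is $2$ if the formula is satisfiable. Otherwise it is $4$, and there are exactly $2p$ feasible extreme points. Run the supposed algorithm for the polynomial time it is allowed on problems with $2p$ feasible extreme points. The formula is unsatisfiable exactly when the algorithm stops within this time with value $4$. ∎

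## 6. CONCLUDING REMARKS

(i) The bound of $2r-1$ segments in Theorem 3(i) is exact. The bounds on the number of edges involve $\Delta(m-6)$ and $\Delta(m)$, and the exact value of $D(m,r)$ is not determined here. Any new upper or lower bound for $\Delta$ passes at once to (P1).

(ii) The short paths are due to the follower's indifference among replies of equal time. In the region of Theorem 5, adjoin a follower's variable

$$w=1-\sum_{j=1}^p4^{-j}(y_j+u_j)>0,$$

and give it a time larger than all the others. Then $T$ is constant and $S_1=S$. Suppose now that the follower breaks ties by minimizing the total amount on the bottleneck variables, as in Hammer's problem [10]. He then becomes the linear follower of Theorem 5, and exponentially many pivots are needed.

(iii) The algorithm of Section 5 can be exponentially faster than ranking. Let $S$ be given by $x+y_0=1$ and $y_j+y_j'=1$ for $j=1,\dots,p$. Give time $2$ to $y_1,\dots,y_p$, time $1$ to the follower's other variables, and time $\frac12$ to $x$. In $G$ and $H$, give weight $2$ to $y_1'$ and weight $1$ to all other variables. There are only two feasible extreme points, but ranking must first discard the $2^p$ extreme points with $y_1=1$. On other problems ranking may stop first, so the two methods can usefully be run side by side.

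(iv) Theorem 3 keeps $T$ at or below the larger of its end values. The same cannot be done for $F$, as the numerical example of [14] shows.

**Example.** Let $S$ be given by

$$x_1+2x_2+y_1+2y_2+3y_4=6,$$
$$3x_1+x_2+2y_1+y_3+2y_4=5,$$
$$x_1+x_2+y_1+y_3+y_4=3,$$

with all variables nonnegative. In the order $(x_1,x_2,y_1,\dots,y_4)$, the times are $(3,5,20,31,15,19)$. The weights of $G$ are $(5,3,15,11,25,29)$ and those of $H$ are $(27,11,19,9,7,10)$. The extreme points are as follows.

| Point | Coordinates | $T$ | $F$ | Feasible |
|---|---|---|---|---|
| $Z_1$ | $(1,2,0,\frac12,0,0)$ | 31 | 38 | yes |
| $Z_2$ | $(1,0,0,\frac52,2,0)$ | 31 | 52 | yes |
| $Z_3$ | $(0,1,2,1,0,0)$ | 31 | 34 | no |
| $Z_4$ | $(0,0,2,2,1,0)$ | 31 | 44 | no |
| $Z_5$ | $(\frac23,\frac53,0,0,0,\frac23)$ | 19 | 56 | yes |
| $Z_6$ | $(0,0,0,0,1,2)$ | 19 | 39 | yes |
| $Z_7$ | $(0,1,1,0,0,1)$ | 20 | 48 | yes |

Here $r=3$, and $\Gamma_2$ is the triangle with corners $(0,0)$, $(0,1)$ and $(\frac23,\frac53)$. For $Z_1$ and $Z_2$, Theorem 2 holds with $c=5x_1-2x_2$, and $V$ may be either $Z_5$ or $Z_6$. The wholly feasible edges are $Z_1Z_2$, $Z_1Z_5$, $Z_2Z_6$, $Z_5Z_6$, $Z_5Z_7$ and $Z_6Z_7$.

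Started at $Z_6$, the algorithm finds the five feasible extreme points and returns $Z_1$ with $F=38$, in agreement with [14]. Every feasible path from $Z_6$ to $Z_1$ passes through $Z_2$ or $Z_5$. So $F$ must rise from $39$ to at least $52$ before the optimum is reached.
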